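# The Gap Between Worst Case and Expected Regret for Arbitrary Families of Memoryless Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—A family of memoryless sources has a worst case minimax regret $r_n$, a minimax expected regret $R_n$ against the maximum likelihood, and a minimax redundancy $\rho_n$, with $\rho_n\le R_n\le r_n$. For the family of all sources on $m$ letters, Xie and Barron found that $r_n-R_n\to0$ and $r_n-\rho_n\to(m-1)/2$ nats. How large can these differences be for other families? And for which families does the first one vanish?**

**We show that every family on $m$ letters satisfies, for every $n$,**

$$r_n-\rho_n\le e^{-\gamma}(m-1)<0.562\,(m-1),$$

**where $\gamma$ is Euler's constant. For families bounded away from the boundary of the simplex the bound improves to $(m-1)/2+O(1/n)$, and the constant $1/2$ is the best possible. In the other direction, for large $m$ there is a fixed family with $\limsup_n(r_n-R_n)\ge0.18\,m$. For countable alphabets, with a summable envelope on all letters but one, we determine the largest value of either difference to within a constant factor, once the effective alphabet size exceeds a constant.**

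**Finally, for a compact family inside the open simplex, $r_n-R_n\to0$ if and only if, under magnification, the family looks in most places like an affine subspace of some fixed dimension $k$. In that case $r_n=(k/2+o(1))\log n$ and $r_n-\rho_n\to k/2$.**

***Index Terms*—Bayes mixtures, envelope classes, minimax redundancy, minimax regret, universal coding.**

## I. Introduction

Consider compressing, gambling on, or predicting a sequence $x^n=(x_1,\cdots,x_n)$ by means of a probability mass function $q(x^n)$. The competitors are the memoryless sources $p(x^n|\theta)=\prod_t\theta_{x_t}$ with $\theta$ in a given set $\Theta$. If nothing is assumed about the sequence, performance is measured by the worst case regret. If the sequence is drawn from a member of $\Theta$, it is measured by an expected regret. Our subject is how much that assumption can be worth.

Xie and Barron [1], [2] settled this when $\Theta$ is the whole simplex on $m$ letters. Against the best source in hindsight, the assumption is asymptotically worth nothing. Against the true source, the minimax value drops by $(m-1)/2$ nats. In [1, Remark 5] they raise the question of when the first of these conclusions holds, and reduce it to the existence of asymptotically maximin Bayes mixtures.

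We determine how far the two conclusions extend, with no smoothness or convexity assumed of $\Theta$. The difference $(m-1)/2$ is extremal: no interior family exceeds it asymptotically, and no family at all exceeds it by more than 13 percent at any sample size. The agreement of the two hindsight regrets, on the other hand, can fail by an amount proportional to $m$. For interior families it holds only when the family has the local geometry of a parametric model with a whole number of parameters.

The worst case problem goes back to Shtarkov [3]. For smooth $k$-parameter families, the expansions of Clarke and Barron [4] and Rissanen [5] give a difference of $k/2$ between regret and redundancy. The closest earlier work that we know is by Drmota and Szpankowski [6]. They asked when average and worst case values share their leading asymptotics, gave general inequalities relating them, and verified the equivalence for the memoryless and Markov classes. Feder and Polyanskiy [7] studied criteria lying between the two. Mourtada [8] characterized regret and redundancy up to constant factors for arbitrary sets of Gaussian means.

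On countable alphabets, the class of all sources below an envelope was studied by Boucheron, Garivier, and Gassiat [9], Bontemps [10], and Acharya *et al.* [11]. Our upper bound is additive and applies to every subclass. Takeuchi and Barron [12] obtain asymptotically minimax mixtures for smooth families by enlarging the support of the prior, and Barron, Roos, and Watanabe [13] represent the exact minimax strategy by signed mixtures. Theorem 3 below identifies families for which no positive mixture of memoryless sources is asymptotically minimax.

Section II contains definitions, and Section III states the results. They are proved in Sections IV–VI, with supporting lemmas in the Appendix. Section VII gives consequences for compression and gambling.

## II. Preliminaries

Logarithms are natural. The alphabet is either $\{0,1,\cdots,d\}$, of size $m=d+1\ge2$, or $\{0,1,2,\cdots\}$. Write $p_\theta^n$ for $p(\cdot|\theta)$, and let $\bar p(x^n)=\sup_{\theta\in\Theta}p(x^n|\theta)$. The three minimax values are

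$$r_n=\inf_q\sup_{x^n}\log\frac{\bar p(x^n)}{q(x^n)},\qquad R_n=\inf_q\sup_{\theta\in\Theta}E_\theta\log\frac{\bar p(X^n)}{q(X^n)},\qquad \rho_n=\inf_q\sup_{\theta\in\Theta}D(p_\theta^n\|q).$$

They satisfy $\rho_n\le R_n\le r_n$. Let $c_n=\sum_{x^n}\bar p(x^n)$, which is finite for all families considered here. Let $q_n^*=\bar p/c_n$ be the normalized maximum likelihood, and let $m_W=\int p_\theta^n\,W(d\theta)$.

*Theorem 0 ([3]; [1, Theorem 0 and Remark 5]):* We have $r_n=\log c_n$. If the alphabet is finite and $\Theta$ is compact, then

$$r_n-R_n=\min_W D(m_W\|q_n^*),\tag{1}$$

where $W$ ranges over priors on $\Theta$. A sequence $q_n$ is asymptotically maximin exactly when $D(q_n\|q_n^*)\to0$.

An *envelope* is a summable sequence $f_i\in[0,1]$ indexed by the letters $i\ge1$. Let $\mathcal E(f)$ be the set of sources with $\theta_i\le f_i$ for all $i\ge1$. The letter $0$ is unrestricted. Put

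$$K_n=\sum_{i\ge1}\min\{nf_i,\,e^{-\gamma}\},\qquad b_n=n\log\Big(1+\frac{K_n}{n}\Big)\le K_n.$$

The number $K_n$ is an effective alphabet size. On $m$ letters the envelope $f\equiv1$ imposes no restriction and gives $K_n=e^{-\gamma}d$.

For the geometric condition, identify a source on $m$ letters with $(\theta_1,\cdots,\theta_d)\in\mathbb R^d$. For a nonempty closed set $A$, let $\delta_A(z)$ be the Euclidean distance from $z$ to $A$. We write $A_j\to A$ if $\delta_{A_j}\to\delta_A$ locally uniformly. This convergence is metrizable, and the sets that meet a given closed ball form a compact space. Let $\mathcal F_k$ be the collection of $k$-dimensional affine subspaces, and let $\mathcal F=\bigcup_{k=0}^d\mathcal F_k$. The collections $\mathcal F_k$ are closed and disjoint.

For compact $\Theta$, define its neighborhood, its normalized volume, and its magnification about $y$ by

$$\Theta^\varepsilon=\{y:\delta_\Theta(y)\le\varepsilon\},\qquad N(\varepsilon)=\varepsilon^{-d}\operatorname{vol}(\Theta^\varepsilon),\qquad A_{y,\varepsilon}=(\Theta-y)/\varepsilon.$$

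Up to constant factors, $N(\varepsilon)$ is the $\varepsilon$-covering number of $\Theta$. We call $\Theta$ *asymptotically $k$-flat* if, with $y$ uniform on $\Theta^\varepsilon$, the distance from $A_{y,\varepsilon}$ to $\mathcal F_k$ tends to zero in probability as $\varepsilon\to0$.

## III. Main Results

The first theorem turns any guarantee in expectation into a guarantee for every sequence.

*Theorem 1:* Let $f$ be an envelope, let $n\ge1$, and let $q$ be any distribution on sequences of length $n$. There is a mixture $\tilde q$ of memoryless sources, given by (6), such that for all $\theta\in\mathcal E(f)$ and all $x^n$ with $p(x^n|\theta)>0$,

$$\log\frac{p(x^n|\theta)}{\tilde q(x^n)}\le D(p_\theta^n\|q)+b_n.\tag{2}$$

On $m$ letters with $f\equiv1$, the same mixture also satisfies

$$\log\frac{p(x^n|\theta)}{\tilde q(x^n)}\le D(p_\theta^n\|q)+\frac{m-1}{2}+\frac1{7n}\sum_{i=0}^d\frac1{\theta_i}.\tag{3}$$

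Consequently, $r_n-\rho_n\le b_n$ for every $\Theta\subset\mathcal E(f)$. Every family on $m$ letters has $r_n-\rho_n\le e^{-\gamma}(m-1)$. If its letter probabilities are bounded away from zero, then $r_n-\rho_n\le(m-1)/2+O(1/n)$.

The second theorem shows that even the smaller difference $r_n-R_n$ can be of this order.

*Theorem 2:*

(a) For every envelope $f$ and every $n$ with $K_n\ge200$,

$$\frac{b_n}{400}\le\sup_{\Theta\subset\mathcal E(f)}(r_n-R_n)\le\sup_{\Theta\subset\mathcal E(f)}(r_n-\rho_n)\le b_n.$$

Both suprema are $(1-o(1))b_n$ as $K_n/n\to\infty$.

(b) For every sufficiently large $m$ there is a countable family on $m$ letters, not depending on $n$, with

$$\limsup_{n\to\infty}\,(r_n-R_n)\ge0.18\,m.$$

The third theorem answers the question of [1, Remark 5] for interior families.

*Theorem 3:* Let $\Theta$ be a nonempty compact subset of the open simplex on $m$ letters. The following are equivalent.

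(a) $r_n-R_n\to0$.

(b) There are priors $W_n$ on $\Theta$ whose mixtures are asymptotically maximin.

(c) There are priors $W_n$ on the whole simplex such that the total variation distance between $m_{W_n}$ and $q_n^*$ tends to zero.

(d) $\Theta$ is asymptotically $k$-flat for some $k\in\{0,1,\cdots,d\}$.

When these conditions hold,

$$r_n=\Big(\frac k2+o(1)\Big)\log n,\qquad r_n-\rho_n\to\frac k2,\tag{4}$$

and a single sequence of strategies attains all three values $r_n$, $R_n$, $\rho_n$ to within $o(1)$.

*Remark 1:* Theorem 1 preserves the whole function $\theta\mapsto D(p_\theta^n\|q)$. Conversely, a bound on $\log p(x^n|\theta)/q(x^n)$ that holds for all $x^n$ also holds in expectation. Thus the achievable redundancy functions and the achievable individual sequence regret functions coincide to within $0.562\,(m-1)$ nats. The mixture $\tilde q$ may use sources outside $\Theta$.

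*Remark 2:* The mixture is formed by drawing an artificial sample from $q$ and fitting a source to it. The fit is chosen so that, before normalization, its log probabilities have no downward bias. It is close to the add-one-half rule of Jeffreys' prior, which accounts for the constant $1/2$.

The use of harmonic numbers to remove logarithmic bias is familiar from entropy estimation [14]. For Gaussian means, the Jensen step in our proof is the logarithmic Harnack inequality for the heat kernel (see [15], [16]). In that setting the same argument gives $r_n-\rho_n\le d/2$ for every bounded set of means in $\mathbb R^d$.

*Remark 3:* Compact convex sets and compact $C^1$ submanifolds, with or without boundary, are asymptotically flat. Taking $k=d$ in (4) shows that $(m-1)/2$ in (3) cannot be lowered.

In contrast, Lemma 4 shows that an asymptotically $k$-flat set has box dimension $k$. So (a) fails for every compact interior family whose box dimension is fractional or does not exist. An example is the set of coins with bias in a middle-thirds Cantor subset of $[1/3,2/3]$. For such a family no mixture of memoryless sources is asymptotically minimax either, since $m_{W_n}\ge e^{-o(1)}q_n^*$ would imply (c).

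*Remark 4:* Two constants remain undetermined. Over all families and all $n$, the supremum of $(r_n-\rho_n)/(m-1)$ lies between $1/2$ and $e^{-\gamma}$. For large $m$, the corresponding supremum for $r_n-R_n$ lies between $0.18$ and $e^{-\gamma}$. Theorem 3 makes no claim about families that touch the boundary.

## IV. Proof of the Upper Bound

Let $H_j=1+\frac12+\cdots+\frac1j$, with $H_0=0$. Let $\mathcal H$ be the finite set consisting of the letter $0$ and the letters with $f_i>e^{-H_n}$. For a sequence $y^n$ with letter counts $T_i$, put

$$w_i(y^n)=\begin{cases}e^{H_{T_i}-H_n},&i\in\mathcal H\\ f_i,&i\notin\mathcal H,\end{cases}\qquad Z(y^n)=\sum_iw_i(y^n).$$

By Lemma 1(i) for $i\in\mathcal H$, and by the envelope condition otherwise, every $\theta\in\mathcal E(f)$ satisfies

$$E_\theta\log w_i(Y^n)\ge\log\theta_i.\tag{5}$$

Define

$$\tilde q(x^n)=\sum_{y^n}q(y^n)\prod_{t=1}^n\frac{w_{x_t}(y^n)}{Z(y^n)}.\tag{6}$$

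Fix $\theta$ with $D(p_\theta^n\|q)<\infty$, and fix $x^n$ with $p(x^n|\theta)>0$. Restrict the sum in (6) to the support of $p_\theta^n$ and write it as an expectation. Jensen's inequality and (5) give

$$\begin{aligned}\log\tilde q(x^n)&\ge E_\theta\Big[\log\frac{q(Y^n)}{p(Y^n|\theta)}+\sum_{t=1}^n\log w_{x_t}(Y^n)-n\log Z(Y^n)\Big]\\&\ge\log p(x^n|\theta)-D(p_\theta^n\|q)-nE_\theta\log Z(Y^n).\end{aligned}\tag{7}$$

It remains to bound $Z$. By Lemma 1(ii), the increasing sequence $e^{H_j}-1$ is convex and vanishes at zero, so it is superadditive. Since $\sum_{i\in\mathcal H}T_i\le n$,

$$\sum_{i\in\mathcal H}e^{H_{T_i}}\le e^{H_n}+|\mathcal H|-1.$$

Using $H_n\ge\gamma+\log n$, we obtain

$$Z\le1+\sum_{i\ge1}\min\{f_i,e^{-H_n}\}\le1+K_n/n.$$

With (7), this proves (2).

When $f\equiv1$ on $m$ letters, $\mathcal H$ is the whole alphabet, and Lemma 1(iii) gives

$$Z\le\frac{n+\frac m2+\frac17\sum_i(T_i+1)^{-1}}{n+\frac12}.$$

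Hence $n\log Z\le n(Z-1)\le\frac{m-1}2+\frac17\sum_i(T_i+1)^{-1}$. By Lemma 1(i), $E_\theta(T_i+1)^{-1}\le1/(n\theta_i)$, and (3) follows. The remaining assertions follow on taking $q$ nearly optimal for $\rho_n$. □

## V. Proof of the Lower Bounds

Both constructions use sources with $k$ rare letters. An individual sequence may display all $k$ of them, while a typical sequence displays only a fraction.

*Proof of Theorem 2(a):* Put $a_i=\min\{nf_i,e^{-\gamma}\}$ and $K=K_n=\sum_ia_i$. Choose $\alpha\in(0,1/2]$ and an integer $1\le k\le n$ with $t=K/k>1$. The family has one source for each set $S$ of $k$ nonzero letters. That source gives probability $\alpha a_i/n$ to each $i\in S$ and the remainder to the letter $0$. Note that $(1-\alpha k/n)^n\ge e^{-2\alpha k}$.

To bound $c_n$ from below, retain the sequences in which $k$ distinct nonzero letters occur once each and all other entries are zero. Since $a_i\le1$, the sum of $a_{i_1}\cdots a_{i_k}$ over ordered tuples of distinct letters is at least $(K-k)^k$. Thus

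$$c_n\ge\binom nk\Big(\frac{\alpha(K-k)}n\Big)^ke^{-2\alpha k}\ge\big(\alpha(t-1)\big)^ke^{-2\alpha k}.$$

To bound $R_n$ from above, let $q$ be memoryless, with probability $\alpha a_i/(nt)$ for each $i\ge1$ and $1-\alpha k/n$ for the letter $0$. If $x^n$ has $J$ nonzero entries, then $\bar p(x^n)\le t^Je^{2\alpha k}q(x^n)$. Every source in the family has $E_\theta J\le\alpha k$. Hence $R_n\le\alpha k\log t+2\alpha k$, and

$$r_n-R_n\ge k\big[(1-\alpha)\log t+\log(1-1/t)+\log\alpha-4\alpha\big].\tag{8}$$

Take $\alpha=1/4$ and $k=\min\{n,\lfloor K/200\rfloor\}$. Then $t\ge200$, and the right side of (8) is at least $(k/4)\log t$. If $k=n$, this is at least $b_n/8$. Otherwise it is at least $k\ge K/400\ge b_n/400$.

When $K/n\to\infty$, take $k=n$ and $\alpha=1/\log t$. Then (8) is at least $n(\log t-\log\log t-O(1))=(1-o(1))b_n$. The upper bound is Theorem 1. □

*Proof of Theorem 2(b):* For any event $E$ with $q_n^*(E)>0$, the strategy $\frac12q_n^*+\frac12q_n^*(\cdot|E)$ shows that

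$$r_n-R_n\ge\inf_{\theta\in\Theta}P_\theta(E)\,\log\frac1{q_n^*(E)}-\log2.\tag{9}$$

Call the $s=m-2$ letters other than $0$ and $1$ rare, and put $k=\lfloor s/4\rfloor$. For a set $S$ of $k$ rare letters, a number $u\in(0,1)$, and $n\ge k$, define the source $\theta(u,S,n)$ as follows. Each letter of $S$ has probability $(\log2)/n$. The remaining probability is divided between the letters $1$ and $0$ in proportions $u$ and $1-u$.

For finite $U\subset(0,1)$, let $\Theta(U,n)$ consist of these sources for all $u\in U$ and all $S$. Let $V(x^n)$ be the set of rare letters that occur in $x^n$. Three facts hold as $n\to\infty$ with $m$ and $U$ fixed.

1) Under $\theta(u,S,n)$, the set $V(X^n)$ becomes uniform on the subsets of $S$. This is the Poisson limit of the counts.

2) For each set $V$ of at most $k$ rare letters,
$$\sum_{x^n:V(x^n)=V}\ \max_{\theta\in\Theta(U,n)}p(x^n|\theta)\to2^{-k}|U|.$$
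Indeed, the likelihood is the same for all $S\supset V$, and different values of $u$ give asymptotically singular distributions.

3) If a fixed source $\theta'$ gives positive probability to a rare letter, then $p(X^n|\theta')\ge\max_{\Theta(U,n)}p(X^n|\theta)$ with $P_{\theta'}$-probability tending to one. This also follows from asymptotic singularity.

Starting from $n_0=k$, we choose families $\Theta_j=\Theta(U_j,n_j)$ recursively. First take a finite set

$$U_j\subset\big(0,1/(jn_{j-1})\big)\quad\text{with}\quad|U_j|\ge2+\sum_{i<j}|\Theta_i|.$$

Then take $n_j\ge jn_{j-1}$ so large that 1) holds to within $1/j$ in total variation, 2) holds to within a factor of two, and the event in 3) has probability at least $1-1/j$ for all $\theta'\in\bigcup_{i<j}\Theta_i$. Let $\Theta=\bigcup_j\Theta_j$.

Consider the sample size $n=n_j$ with $j\ge2m$. Write $\bar p=\max\{\bar p_j,\bar p'\}$, where $\bar p_j$ is the maximum over $\Theta_j$ and $\bar p'$ is the supremum over the other levels. A source of a later level gives probability at most $1/(jn)$ to each nonzero letter. The later levels therefore contribute at most $e^{m/j}\le2$ to $\sum_{x^n}\bar p'(x^n)$, and this whole sum is at most $|U_j|$.

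Put $k'=k/2+s^{2/3}$ and

$$E=\{|V(x^n)|\le k'\}\cup\{\bar p'(x^n)\ge\bar p_j(x^n)\}.$$

Every $\theta\in\Theta$ has $P_\theta(E)\ge1-s^{-1/3}-m/j$. For earlier levels this follows from 3). For level $j$ it follows from 1) and Chebyshev's inequality. For later levels, $V$ is empty with probability at least $1-m/j$.

Let $M$ be the number of sets of at most $k'$ rare letters, so that $M\ge2^{k-1}$. By 2),

$$q_n^*(E)\le\frac{|U_j|\,(1+2^{1-k}M)}{2^{-k-1}|U_j|\binom sk}\le\frac{8M}{\binom sk}.$$

Let $h$ denote binary entropy. As $s\to\infty$, we have $\log\binom sk=sh(1/4)+o(s)$ and $\log M\le sh(1/8)+o(s)$. Letting $j\to\infty$ in (9) gives

$$\limsup_n\,(r_n-R_n)\ge s\,\big(h(1/4)-h(1/8)\big)-o(s).$$

Since $h(1/4)-h(1/8)=0.1855\ldots$, this exceeds $0.18\,m$ for large $m$. □

## VI. Proof of the Characterization

In this section $\varepsilon=n^{-1/2}$, and $c,C$ denote positive constants depending only on $\Theta$.

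We replace sums over types by integrals. Let $\tau(y)=\lfloor ny\rfloor/n$, coordinatewise, and put

$$\ell_n(y,\theta)=n^{d/2}P_\theta\{X^n\text{ has type }\tau(y)\},\qquad g_n(y)=\max_{\theta\in\Theta}\ell_n(y,\theta).$$

Both vanish when $\tau(y)$ is not a type. Let $\hat\theta(y)$ be a maximizer depending only on $\tau(y)$. For a prior $W_n$, put $h_n(y)=c_n\int\ell_n(y,\theta)W_n(d\theta)$. Then $c_n=\varepsilon^{-d}\int g_n$. Since $q_n^*$ and $m_{W_n}$ are constant on type classes,

$$\sum_{x^n}|m_{W_n}-q_n^*|=\frac{\varepsilon^{-d}}{c_n}\int|h_n-g_n|,\qquad D(m_{W_n}\|q_n^*)=\frac{\varepsilon^{-d}}{c_n}\int h_n\log\frac{h_n}{g_n}.\tag{10}$$

By Lemma 2, $c_n$ is of the same order as $N(\varepsilon)$.

The equivalence of (a) and (b) is (1), and (b) implies (c) by Pinsker's inequality.

*Proof that (c) implies (d):* We first show that $A_{y,\varepsilon}$ approaches $\mathcal F$ in probability, for $y$ uniform on $\Theta^\varepsilon$. By (10) and Fubini's theorem,

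$$E\int_{|z|\le L}|h_n-g_n|(y+\varepsilon z)\,dz\to0$$

for each $L$, and hence also for some sequence $L_n\to\infty$. Suppose the claim is false. By Markov's inequality and compactness, there are a subsequence and points $y_n\to y_0\in\Theta$ such that

$$A_{y_n,\varepsilon}\to A\notin\mathcal F,\qquad(h_n-g_n)(y_n+\varepsilon z)\to0\quad\text{for almost every }z.$$

Let $\phi$ be the limiting normal density in Lemma 2. That lemma gives

$$h_n(y_n+\varepsilon z)\to G_A(z):=\max_{a\in A}\phi(z-a)\quad\text{for almost every }z.\tag{11}$$

We claim that $G_A$ is real analytic. For fixed $z$ and large $n$, the type $\tau(y_n+\varepsilon z)$ has all counts positive, so sources on the boundary contribute nothing to (11). For an interior source $\theta$, the likelihood ratio against the source $y_n$ is the exponential of an affine function of the type. Therefore

$$\frac{h_n(y_n+\varepsilon z)}{\ell_n(y_n+\varepsilon z,y_n)}=\Lambda_n(z_n),\qquad\Lambda_n(z)=\int e^{\langle b,z\rangle}\mu_n(db),$$

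where $\mu_n$ is a positive measure and $z_n=(\tau(y_n+\varepsilon z)-\tau(y_n))/\varepsilon=z+O(\varepsilon)$.

By (11) and Lemma 2, $\Lambda_n(z_n)\to G_A(z)/\phi(z)$ almost everywhere. Any ball lies in the interior of the convex hull of finitely many points of convergence. The convex functions $\Lambda_n$ are therefore uniformly bounded on that ball for large $n$. Since $|\Lambda_n(z+iw)|\le\Lambda_n(z)$, Montel's theorem gives a subsequence converging locally uniformly on $\mathbb C^d$ to an entire function. On $\mathbb R^d$ this function equals $G_A/\phi$, which proves the claim.

Use the Euclidean structure in which $\phi$ is the standard normal density. We have shown that the squared distance to $A$ is real analytic. If $a\in A$ is nearest to $z$, then $|\cdot-a|^2$ touches this squared distance from above at $z$, so the gradient there is $2(z-a)$. Nearest points are thus unique.

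The Bunt–Motzkin theorem [17, Ch. 12] states that a closed subset of Euclidean space with unique nearest points is convex. Near a relative interior point of the convex set $A$, the squared distances to $A$ and to its affine hull agree. By analyticity they agree everywhere. Hence $A\in\mathcal F$, a contradiction.

So $A_{y,\varepsilon}$ approaches $\mathcal F$ along $\varepsilon=n^{-1/2}$. Consecutive values of $n^{-1/2}$ have ratio tending to one, and the corresponding neighborhoods have comparable volumes. The conclusion therefore holds for all $\varepsilon\to0$. Lemma 4 now gives (d).

*Proof that (d) implies (b):* Let $W_n$ be the distribution of $\hat\theta$ under $q_n^*$, a prior familiar from the minimum description length literature [18]. Then

$$h_n(y)=\int g_n(y+\varepsilon z)\,\ell_n\big(y,\hat\theta(y+\varepsilon z)\big)\,dz.$$

By (14) and the triangle inequality, the integrand is at most $C\exp(-c|z|^2-c\,\delta_\Theta(y)^2/\varepsilon^2)$.

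Suppose that $y_n\to y_0$ and $A_{y_n,\varepsilon}\to A\in\mathcal F_k$. With $\pi$ the projection in Lemma 2, dominated convergence gives

$$h_n(y_n)\to\int\phi(z-\pi z)\,\phi(\pi z)\,dz=G_A(0).$$

The integral is evaluated by splitting $z$ into components parallel and orthogonal to $A$. Also $g_n(y_n)\to G_A(0)>0$. Thus $F_n=h_n\log(h_n/g_n)$, taken to be zero where $g_n=0$, tends to zero along every such sequence.

The bound on $h_n$ and both bounds in (14) show that $|F_n|\le C\exp(-c\,\delta_\Theta^2/\varepsilon^2)$. Lemma 3 and (10) give

$$D(m_{W_n}\|q_n^*)\to0.\tag{12}$$

*Proof of the remaining assertions:* The first part of (4) follows from Lemmas 2 and 4. For the second part, write

$$D(p_\theta^n\|q_n^*)=r_n-\Delta_n(\theta),\qquad\Delta_n(\theta)=E_\theta\log\frac{\bar p(X^n)}{p(X^n|\theta)}.\tag{13}$$

By (14), $0\le\Delta_n\le C$ on $\Theta$. If $\theta_n\in\Theta$ converges and $A_{\theta_n,\varepsilon}\to A\in\mathcal F_k$, then $0\in A$, and dominated convergence gives

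$$\Delta_n(\theta_n)\to\int\phi\log(G_A/\phi)=k/2.$$

Fix $\eta\in(0,1)$, and let $B_n=\{\theta\in\Theta:|\Delta_n(\theta)-k/2|>\eta\}$. By the last display, Lemma 3 applies to the indicator of the $\varepsilon$-neighborhood of $B_n$. A maximal $\varepsilon$-separated subset of $B_n$ therefore has $M_n=o(c_n)$ elements.

Following the device of [1], [2], we give a little extra weight to these exceptional sources. Let $m_n'$ be their uniform mixture, or $q_n^*$ if there are none, and put

$$q_n=(1-\eta)q_n^*+\eta\,m_n'.$$

Its worst case regret is at most $r_n-\log(1-\eta)$. For $\theta\notin B_n$, (13) bounds its redundancy by $r_n-k/2+\eta-\log(1-\eta)$. For $\theta\in B_n$, its redundancy is at most $\log(M_n/\eta)+C$, which is eventually below $r_n-k/2$.

Conversely, (14) gives $W_n(B_n)\le CM_n/c_n\to0$. Hence, by (12) and (13),

$$\rho_n\ge\int D(p_\theta^n\|m_{W_n})\,dW_n=\int D(p_\theta^n\|q_n^*)\,dW_n-D(m_{W_n}\|q_n^*)\ge r_n-\frac k2-\eta-o(1).$$

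Since $\eta$ is arbitrary, $r_n-\rho_n\to k/2$. Letting $\eta$ tend to zero slowly, the strategies $q_n$ attain $r_n$ and $\rho_n$ to within $o(1)$. By (a), they attain $R_n$ as well. □

## VII. Application in Data Compression and Gambling

Suppose a uniquely decodable binary code on $m$ letters has expected length at most $g(\theta)$ bits above the block entropy of the source $\theta$. Apply Theorem 1 to the distribution given by Kraft's inequality, and encode arithmetically with $\tilde q$. On every sequence, the new code has length at most

$$\inf_\theta\Big\{\log_2\frac1{p(x^n|\theta)}+g(\theta)\Big\}+0.82\,(m-1)+2.$$

On a countable alphabet with an exponentially decreasing envelope, $K_n=O(\log n)$. Regret and redundancy then differ by $O(\log n)$ for every subclass, while both are of order $\log^2n$ for the whole class [10].

In a horse race, the gambler who bets the conditionals of $\tilde q$ ends with at least

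$$\exp\big\{-D(p_\theta^n\|q)-e^{-\gamma}(m-1)\big\}$$

times the wealth of the constant bettor $\theta$, whatever the outcomes and odds. The same guarantee holds for $m$ stocks if the initial wealth is divided among constant rebalanced portfolios as in (6). Indeed, as in Cover and Ordentlich [19], both wealths expand as the same nonnegative combination of horse race wealths.

## Appendix

*Lemma 1 (Harmonic numbers):*

(i) If $T$ is binomial with parameters $n$ and $u>0$, then $E(T+1)^{-1}\le1/(nu)$ and $E[H_T-H_n]\ge\log u$.

(ii) The sequence $e^{H_j}$, $j\ge0$, is convex.

(iii) For $j\ge0$,
$$j+\frac12\le e^{H_j-\gamma}\le j+\frac12+\frac1{7(j+1)}.$$

*Proof:* Let $T^{(j)}$ be the number of successes in the first $j$ trials. The binomial theorem gives

$$E\frac1{T^{(j-1)}+1}=\frac{1-(1-u)^j}{ju},$$

which yields the first bound. It also shows that $E[H_{T^{(j)}}-H_{T^{(j-1)}}]=(1-(1-u)^j)/j$. Summing over $j$,

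$$E[H_n-H_T]=\sum_{j=1}^n\frac{(1-u)^j}j\le\log\frac1u.$$

For (ii) we need $e^x+e^{-y}\ge2$, where $x=1/(j+1)$, $y=1/j$, and $j\ge1$. For $j=1,2$ the left side is $2.016\ldots$ and $2.002\ldots$. For $j\ge3$, bound $e^x$ and $e^{-y}$ below by their Taylor polynomials of degrees four and three. Since $y-x=xy$, this gives

$$e^x+e^{-y}-2\ge\frac{x^4}{24}-\frac{x^3y^3}6,$$

which is nonnegative because $j^3\ge4(j+1)$.

For (iii), the case $j=0$ follows from $e^{-\gamma}=0.561\ldots$. For $j\ge1$, DeTemple [20] proved that $0<H_j-\gamma-\log(j+\frac12)<1/(24j^2)$. It remains to note that

$$\Big(j+\frac12\Big)\big(e^{1/(24j^2)}-1\big)\le\frac{j+1/2}{23j^2}\le\frac3{23(j+1)}.\qquad\square$$

*Lemma 2 (Local normal approximation):* In the setting of Section VI, if $\theta\in\Theta$ and $\tau(y)$ is a type, then

$$c\,e^{-C|y-\theta|^2/\varepsilon^2}\le\ell_n(y,\theta)\le C\,e^{-c|y-\theta|^2/\varepsilon^2}.\tag{14}$$

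Also $cN(\varepsilon)\le c_n\le CN(\varepsilon)$.

Suppose that, along a subsequence, $y_n\to y_0$ and $A_{y_n,\varepsilon}\to A$. Let $\phi$ be the centered normal density whose inverse covariance is the Fisher information $I(y_0)$. Then, for each $z$:

(i) $\ell_n(y_n+\varepsilon z,\theta_n)\to\phi(z-a)$ for any sources $\theta_n$ with $(\theta_n-y_n)/\varepsilon\to a$;

(ii) $g_n(y_n+\varepsilon z)\to\max_{a\in A}\phi(z-a)$;

(iii) if $A$ is affine, then $(\hat\theta(y_n+\varepsilon z)-y_n)/\varepsilon\to\pi z$, where $\pi$ is the $I(y_0)$-orthogonal projection onto $A$.

*Proof:* The probability of a type $\tau$ is $P_\theta(\tau)=P_\tau(\tau)e^{-nD(\tau\|\theta)}$. For $\theta\in\Theta$, Pinsker's inequality and the chi-square bound place $D(\tau\|\theta)$ between two constant multiples of $|\tau-\theta|^2$.

By Stirling's formula, $n^{d/2}P_\tau(\tau)\ge c$ for all types. On a fixed compact neighborhood of $\Theta$ in the open simplex, this quantity equals $(2\pi)^{-d/2}|I(\tau)|^{1/2}(1+o(1))$ uniformly. Outside that neighborhood, the factor $n^{d/2}$ is absorbed by half of the exponent. This proves (14).

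Taylor expansion of the divergence gives (i). By (14), the rescaled maximizers in (iii) are bounded for any $A$. Their cluster points lie in $A$, and every point of $A$ is a limit of points of $A_{y_n,\varepsilon}$. So (i) implies (ii) and (iii).

Finally, a maximal $\varepsilon$-separated subset of $\Theta$ shows that

$$\operatorname{vol}(\Theta^{L\varepsilon})\le CL^d\operatorname{vol}(\Theta^\varepsilon)\quad\text{for }L\ge1.\tag{15}$$

The bounds on $c_n$ follow from (14) and (15) by integration. □

*Lemma 3 (Negligible integrals):* Let $\mathcal G$ be $\mathcal F$ or one of the $\mathcal F_k$. Suppose that $A_{y,\varepsilon}$ approaches $\mathcal G$ in probability, for $y$ uniform on $\Theta^\varepsilon$. Let $\varepsilon_j\to0$, and let $F_j$ be measurable functions with

$$|F_j(y)|\le C\exp\big(-c\,\delta_\Theta(y)^2/\varepsilon_j^2\big).$$

Suppose that $F_j(y_j)\to0$ along every subsequence on which $y_j$ converges and $A_{y_j,\varepsilon_j}$ converges to a member of $\mathcal G$. Then $\varepsilon_j^{-d}\int|F_j|=o(N(\varepsilon_j))$.

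*Proof:* Write $\varepsilon=\varepsilon_j$. By (15), the integral outside $\Theta^{L\varepsilon}$ is an arbitrarily small multiple of $\operatorname{vol}(\Theta^\varepsilon)$ when $L$ is large. Fix $L$ and $\eta>0$. By compactness there is $\eta'>0$ such that, for large $j$, we have $|F_j(y)|\le\eta$ whenever $y\in\Theta^{L\varepsilon}$ and $A_{y,\varepsilon}$ is within $\eta'$ of $\mathcal G$. It suffices to show that the other points of $\Theta^{L\varepsilon}$ have volume $o(\operatorname{vol}\Theta^\varepsilon)$.

Let $y$ be such a point. By compactness and the translation invariance of $\mathcal G$, there is $\eta''>0$, depending only on $L$ and $\eta'$, such that $A_{y',\varepsilon}$ is at least $\eta''$ from $\mathcal G$ whenever $|y'-y|\le(L+1)\varepsilon$. These points $y'$ include a ball of radius $\varepsilon$ contained in $\Theta^\varepsilon$. By Fubini's theorem, the volume in question is at most $(L+1)^d$ times that of

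$$\{y'\in\Theta^\varepsilon:A_{y',\varepsilon}\text{ is at least }\eta''\text{ from }\mathcal G\}.$$

By hypothesis, the latter volume is $o(\operatorname{vol}\Theta^\varepsilon)$. □

The last lemma is in the spirit of Marstrand's theorem [21] that local regularity forces an integer dimension.

*Lemma 4 (One dimension prevails):* If $A_{y,\varepsilon}$ approaches $\mathcal F$ in probability, then $\Theta$ is asymptotically $k$-flat for some $k$, and

$$\log N(\varepsilon)=(k+o(1))\log(1/\varepsilon).$$

*Proof:* Choose continuous nonnegative functions $\chi_0,\cdots,\chi_d$ of a closed set, with sum one, such that $\chi_k=1$ on $\mathcal F_k$. Define

$$v_k(\varepsilon)=\varepsilon^{-d}\int\chi_k(A_{y,\varepsilon})\,e^{-\delta_\Theta(y)^2/(2\varepsilon^2)}\,dy,\qquad v=\sum_kv_k.$$

By (15), $v$ is of the same order as $N$.

For $t\in[1/4,1/2]$, let $\xi$ be centered normal with covariance $(1-t^2)$ times the identity. Translating the variable of integration by $\varepsilon\xi$ and averaging gives

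$$v_k(t\varepsilon)=\varepsilon^{-d}\int\Psi_{k,t}(A_{y,\varepsilon})\,dy,\qquad\Psi_{k,t}(A)=t^{-d}E\Big[\chi_k\Big(\frac{A-\xi}t\Big)e^{-\delta_A(\xi)^2/(2t^2)}\Big].$$

The function $\Psi_{k,t}(A)$ is continuous in $(t,A)$. It is at most $Ce^{-c\,\delta_A(0)^2}$, because $\delta_A(0)\le\delta_A(\xi)+|\xi|$. For affine $A$, a Gaussian integral gives

$$\Psi_{k,t}(A)=t^{-k}\chi_k(A)\,e^{-\delta_A(0)^2/2}.$$

Lemma 3, applied to the difference of the two sides, shows that uniformly in $t$,

$$v_k(t\varepsilon)=t^{-k}v_k(\varepsilon)+o(v(\varepsilon)).\tag{16}$$

Let $u_k=\sum_{j\ge k}v_j/v$. From (16),

$$u_k(t\varepsilon)\ge\frac{2u_k(\varepsilon)}{1+u_k(\varepsilon)}-o(1).\tag{17}$$

Suppose that $\limsup_{\varepsilon\to0}u_k(\varepsilon)>a$ for some $a\in(0,1)$. Choose $\varepsilon_0$ with $u_k(\varepsilon_0)>a$, so small that the error in (17) is below $2a/(1+a)-a$ for all $\varepsilon\le\varepsilon_0$. Then $u_k(2^{-i}\varepsilon_0)\ge a$ for all $i$. The lower limit $\lambda$ of this sequence satisfies $\lambda\ge2\lambda/(1+\lambda)$, so $\lambda=1$. Applying (17) once more, with general $t$, gives $u_k(\varepsilon)\to1$.

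Thus each $u_k$ tends to zero or to one. For the largest $k$ with $u_k\to1$, we have $v_k/v\to1$. It follows that $\chi_k(A_{y,\varepsilon})\to1$ in probability, so $A_{y,\varepsilon}$ approaches $\mathcal F_k$. Finally, (16) gives $v(\varepsilon/2)/v(\varepsilon)\to2^k$, which yields the stated growth of $N$. □
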